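# The Price of Positional Representation: Tight Bounds for Lite Benchmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

A lite benchmark keeps a few of the $n$ metrics in an evaluation suite, each of which ranks $m$ alternatives. *Positional representation*, due to Procaccia, Schiffer, Wang and Zhang, asks that at every rank cutoff, every alternative keep one supporting metric for each $g$ that it had in the full suite. With $\alpha=n/g$, at least $\lfloor\alpha\rfloor$ metrics are always needed, and $O(\alpha\log m)$ were known to suffice. We determine the worst-case number of metrics needed *beyond* $\lfloor\alpha\rfloor$, up to an absolute constant factor, for all $g\ge2$, $n\ge 2g$ and $m\ge30$. As $m$ grows, this overhead has order $m\log m$, then $m\log(2\alpha/m)$, then $\alpha\log(2m/\alpha)$, and finally $n$. In particular, the factor $\log m$ disappears when $m=O(\alpha)$, and $(1+o(1))\alpha$ metrics suffice when $m=o(\alpha)$. When $\alpha$ and $m/\alpha$ both grow, we also find the exact leading constant. Our upper bounds are attained by efficient algorithms.

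## 1 Introduction

Running a large language model on every task in a suite such as BIG-bench or HELM is expensive, and both suites offer lite versions. The designer of a lite version has to decide how many metrics to keep. With too few, a model that does well on a substantial part of the suite may find that this part has vanished.

Procaccia et al. (2025) made this concern precise through positional representation. For a group size $g$, the property requires that an alternative ranked in the top $r$ by $\ell g$ of the original metrics be ranked in the top $r$ by $\ell$ of the selected ones. An ideal selection would keep one metric in $g$, for a total of $\alpha=n/g$. They gave a greedy algorithm that keeps at most $\alpha(1+\ln m)$ metrics. They also gave instances, with $m=2\binom ng$ alternatives, that need $\Omega\big(\alpha\log m/\log(\alpha\log m)\big)$.

These bounds differ by a logarithmic factor, and the lower bound uses a very large number of alternatives. They leave open how many metrics a suite of given dimensions may need, and when the ideal size can be approached. We answer both questions.

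### 1.1 Our Contributions

Let $k^*(n,m,g)$ be the number of metrics needed for positional representation in the worst case. We call $k^*-\lfloor\alpha\rfloor$ the *overhead*. Our main result, Theorem 2.2, determines the overhead up to an absolute constant factor. This is stronger than determining $k^*$ up to a constant factor. Table 1 gives the answer.

| Number of alternatives | Overhead | Lower bound | Upper bound |
|---|---|---|---|
| $m\le\sqrt\alpha$ | $\Theta(m\log m)$ | Theorem 2.5 | Theorem 2.9 |
| $\sqrt\alpha\le m\le\alpha$ | $\Theta(m\log(2\alpha/m))$ | Theorem 2.5 | Theorem 2.9 |
| $\alpha\le m\le\alpha e^g$ | $\Theta(\alpha\log(2m/\alpha))$ | Theorem 2.4 | Theorem 2.7 |
| $m\ge\alpha e^g$ | $\Theta(n)$ | Theorem 2.4 | trivial |

*Table 1: Results for $g\ge2$, $n\ge2g$ and $m\ge30$. The previous upper bound was $O(\alpha\log m)$ in every row.*

We first prove lower bounds that hold throughout this range of parameters. We then show that the earlier greedy algorithm can be suboptimal by a factor of $\Omega(\log m)$, so a better analysis of it would not be enough. We give two other algorithms. The first is deterministic and keeps at most $\alpha(2+\ln(1+m/\alpha))$ metrics, which is less than $\alpha(1+\ln m)$ whenever $\alpha,m\ge6$. The second is randomized and attains the optimal order of overhead when $m\le\alpha$.

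We also show that $k^*\sim n\big(1-(\alpha/m)^{1/g}\big)$ when $\alpha$ and $m/\alpha$ tend to infinity. Finally, we determine the overhead for generalized representation, in which arbitrary groups of metrics must be represented.

### 1.2 Related Work

The model, and the best previous bounds that we know of, are due to Procaccia et al. (2025). Halpern et al. (2026) study the same type of guarantee when the output rankings need not come from the input, and show that the ideal size is then always attainable. The overhead can therefore be read as the cost of having to use existing metrics.

When all groups to be represented have size exactly $g$, the task is to find a transversal of a uniform hypergraph. Alon (1990) bounded transversal numbers from above by sampling and alteration, and from below by random hypergraphs. Theorems 2.3 and 2.7 follow this plan. The additional step is to treat all cutoffs of an alternative together, so that they cost about as much as a single hyperedge.

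For few alternatives, our problem is a one-sided relative of the discrepancy of permutations. Theorem 2.5 builds on the three permutations of Newman and Nikolov (2011) and adapts their induction to every group size. One-sided consequences of that construction were used for bin packing by Newman et al. (2012) and Eisenbrand et al. (2013). Eisenbrand et al. (2011) study additive gaps for covering problems with several chains, and also use disjoint copies to multiply a logarithmic gap.

Theorem 2.9 uses the partial coloring theorem of Lovett and Meka (2015), which Rothvoß (2013) applied to prefix constraints in bin packing. It also uses dyadic decompositions of prefixes, as in Spencer et al. (2001), and the digit-by-digit rounding of Lovász et al. (1986). Applying the $O(\sqrt m\log n)$ discrepancy bound of Spencer et al. and then repairing each alternative would give overhead $O(m^{3/2}\log n)$. We obtain the tight bound by letting the permitted error grow along each order and paying for it with a surplus that all orders share.

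### 1.3 Model

The metrics form the set $N=[n]$, and the alternatives form a set $A$ of size $m$. A *profile* assigns to each metric $i$ a strict ranking of $A$, in which alternative $a$ has position $\sigma_i(a)$. For $a\in A$ and $r\in[m]$, let
$$G_{ar}=\{i\in N:\sigma_i(a)\le r\}.$$
The group size $g\le n$ is a positive integer, and $\alpha=n/g$ need not be an integer.

For each $a$, let $\pi_a$ list the metrics in increasing order of $\sigma_i(a)$, with ties broken arbitrarily. Write $P_a(t)$ for the set of the first $t$ metrics in $\pi_a$. We call these sets *prefixes*. Every $G_{ar}$ is a prefix of $\pi_a$.

For $x\in\mathbb R^N$ and $S\subseteq N$, let $x(S)=\sum_{i\in S}x_i$. All constants in asymptotic notation are absolute.

## 2 Positional Representation

**Definition 2.1** (Procaccia et al., 2025). A subset $K\subseteq N$ *represents* a group $G\subseteq N$ if $|K\cap G|\ge\lfloor |G|/g\rfloor$. It satisfies *positional representation* if it represents $G_{ar}$ for all $a\in A$ and $r\in[m]$.

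Thus $k^*=k^*(n,m,g)$ is the maximum, over all profiles, of the minimum size of such a subset. Since $G_{am}=N$, every profile needs at least $\lfloor\alpha\rfloor$ metrics. Our main theorem says how many more may be needed.

**Theorem 2.2.** *For all $g\ge2$, $n\ge2g$ and $m\ge30$,*
$$
k^*(n,m,g)-\lfloor\alpha\rfloor=
\begin{cases}
\Theta\big(m\ln(1+\min\{m,\alpha/m\})\big)&\text{if }m\le\alpha,\\[3pt]
\Theta\big(\alpha\min\{g,\ln(1+m/\alpha)\}\big)&\text{if }m>\alpha.
\end{cases}
$$

For example, as $\alpha\to\infty$ in this range, $k^*=(1+o(1))\alpha$ if and only if $m=o(\alpha)$. On the other side of this threshold, we can identify the leading constant too.

**Theorem 2.3** (Proof in Appendix G). *If $\alpha\to\infty$ and $m/\alpha\to\infty$, then, uniformly in $g\ge2$,*
$$k^*(n,m,g)=(1+o(1))\,n\big(1-(\alpha/m)^{1/g}\big).$$
*In particular, $k^*=(1+o(1))\,\alpha\ln(m/\alpha)$ if also $\ln(m/\alpha)=o(g)$.*

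### 2.1 Lower Bounds

Our first construction uses only one cutoff for each alternative. It places many small versions of the example of Procaccia et al. side by side.

**Theorem 2.4** (Proof in Appendix A). *For all $g\ge2$, $n\ge2g$ and $m\ge30$,*
$$k^*\ge\lfloor\alpha\rfloor+\frac{\alpha}{360}\min\{g,\ln(1+m/\alpha)\}.$$

*Proof sketch.* Any $m-1$ groups can be realized as sets $G_{ar}$. A block of $2g$ metrics would ideally contribute two metrics to $K$, but $\binom{4t}{t}$ groups can force it to contribute $t+1$. We divide the available groups among disjoint blocks. ∎

For $m\le\alpha$, this gives an overhead of $\Omega(m)$. Using many cutoffs for each alternative gains a logarithmic factor.

**Theorem 2.5** (Proof in Appendix B). *For all $g\ge2$ and $30\le m\le\alpha$,*
$$k^*\ge\lfloor\alpha\rfloor+\Omega\big(m\ln(1+\min\{m,\alpha/m\})\big).$$

*Proof sketch.* Place about $g/2$ metrics at each leaf of a ternary tree of depth $d$, and order the leaves in the three ways of Newman and Nikolov. Representing all prefixes costs $\Omega(d)$ extra metrics. We embed $\Theta(m)$ disjoint trees in one profile. There are enough rank positions if $3^d\le m/7$, and enough metrics if $3^d\le\alpha/m$. These two conditions explain the minimum in the bound. ∎

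### 2.2 Algorithms

The greedy algorithm of Procaccia et al. cuts each order $\pi_a$ into consecutive blocks of $g$ metrics, called colors, and selects a set that meets every color. This can be much more demanding than positional representation.

**Proposition 2.6** (Proof in Appendix C). *There are profiles with $m=2\alpha$ arbitrarily large on which every set meeting all colors has size at least $\frac\alpha2\log_2(m/2)$.*

The reason is that a metric early in $\pi_a$ counts toward every later cutoff, so a surplus can be carried forward. To use this, define the *deficit* of $a$ under $S\subseteq N$, and the total cost of $S$, by
$$D_a(S)=\max_{0\le\ell\le\lfloor\alpha\rfloor}\big(\ell-|S\cap P_a(\ell g)|\big),\qquad W(S)=|S|+\sum_{a\in A}D_a(S).$$

**Algorithm 1** (Select and repair).

1. For each $k\in\{0,\dots,n\}$, use conditional expectations to find a $k$-subset of $N$ whose cost $W$ is at most the average over all $k$-subsets.
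2. Let $S$ be the cheapest of these subsets.
3. For each $a$, take the first $D_a(S)$ metrics of $\pi_a$ outside $S$. Return the set $K$ consisting of $S$ and all these metrics.

**Theorem 2.7** (Proof in Appendix D). *For every profile and group size, Algorithm 1 runs in deterministic polynomial time. Its output satisfies positional representation, and*
$$|K|\le\alpha+\Big(1+\frac\alpha m\Big)\,n\Big(1-\Big(1+\frac m\alpha\Big)^{-1/g}\Big)\le\alpha\Big(2+\ln\Big(1+\frac m\alpha\Big)\Big).$$

*Proof sketch.* Under independent sampling, $D_a$ is the maximum of a random walk with negative drift. It has a geometric tail, regardless of the number of cutoffs. We choose the sampling rate so that each expected deficit is at most $\alpha/m$. ∎

On the profiles of Proposition 2.6, Algorithm 1 keeps at most $3.1\alpha$ metrics.

For $m\ll\alpha$, we round a fractional selection instead. Say that $x'$ *dominates* $x$ if $x'(P)\ge x(P)$ for every prefix $P$ of every $\pi_a$. The next algorithm halves the number of fractional coordinates while preserving domination.

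**Algorithm 2** (One rounding step). The input is $x\in[0,1]^N$. Let $F$ be its set of fractional coordinates and let $s=|F|$. Only coordinates in $F$ are changed, and all orders are restricted to $F$.

1. If $s\le128m$, round every coordinate up and stop. Otherwise let $L=s/(128m)$.
2. For each $a$, let $H_a$ be the shortest prefix of $\pi_a$ with $\sum_{i\in H_a}(1-x_i)\ge50$. If there is none, let $H_a=F$.
3. Set $y_i=1$ on $\bigcup_aH_a$, and $y_i=\min\{1,x_i+50/L\}$ on the rest of $F$. Let $F'$ be the set of fractional coordinates of $y$.
4. If $|F'|\le s/2$, return $x'=y$. Otherwise use partial coloring on $F'$ to find and return $x'$ that is integral on at least half of $F'$ and satisfies, for every prefix $P$,
$$|x'(P)-y(P)|\le50\big(1+|P\cap F'|/L\big).\tag{1}$$

**Lemma 2.8** (Proof in Appendix E). *Algorithm 2 can be implemented in expected polynomial time. Its output $x'\in[0,1]^N$ dominates $x$, has at most $s/2$ fractional coordinates, and satisfies $x'(N)\le x(N)+13000\,m$.*

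*Proof sketch.* Step 3 costs $O(m)$ in total. It gives each prefix that meets $F'$ a surplus at least as large as the error allowed in (1). Keeping the first $2^jL$ prefixes of one order within error $O(2^j)$ uses $O(2^{-j}L)$ of the partial coloring budget. Summing over scales and orders gives $O(mL)$, which fits within the budget. ∎

**Theorem 2.9** (Proof in Appendix F). *For every profile with $m\le\alpha$, one can find in expected polynomial time a subset $K$ that satisfies positional representation and has size*
$$|K|\le\alpha+O\big(m\ln(1+\min\{m,\alpha/m\})\big).$$

*Proof sketch.* Iterating Lemma 2.8 rounds $s$ fractional coordinates at cost $O(m\ln(2+s/m))$. A vertex of the natural linear program has $s\le m^2$, which gives one bound. Rounding the constant vector $1/g$ one binary digit at a time gives the other. ∎

*Proof of Theorem 2.2.* For $m\le\alpha$, combine Theorems 2.5 and 2.9. For $m>\alpha$, the lower bound is Theorem 2.4. In this case $2\le3\ln(1+m/\alpha)$, so Theorem 2.7 and the trivial bound $k^*\le n=\alpha g$ give $k^*\le4\alpha\min\{g,\ln(1+m/\alpha)\}$. ∎

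## 3 Generalizations

A designer may also wish to represent groups defined by language, topic or difficulty. Procaccia et al. call this *generalized representation*, and show that $O(\alpha\log\gamma)$ metrics suffice for $\gamma$ groups. Our arguments give the tight bound.

**Theorem 3.1.** *For $g\ge2$, $n\ge2g$ and $\gamma\ge30$, the worst-case number of metrics needed to represent a collection of at most $\gamma$ groups is*
$$\lfloor\alpha\rfloor+\Theta\big(\alpha\min\{g,\ln(1+\gamma/\alpha)\}\big).$$

*Proof.* The groups built in Appendix A, with $m=\gamma$, give the lower bound.

Suppose $\gamma>\alpha$. For each group, take an order of $N$ that has this group as a prefix. The proof of Theorem 2.7 represents all prefixes of any given orders, so it applies with $m=\gamma$. The upper bound follows as in Theorem 2.2.

Suppose $\gamma\le\alpha$. Consider the polytope of $x\in[0,1]^N$ with $x(N)=\alpha$ and $x(G)=|G|/g$ for every group $G$. It contains the constant vector $1/g$, and a vertex has at most $\gamma+1$ fractional coordinates. Rounding these up selects at most $\alpha+\gamma+1$ metrics. This suffices because $\alpha\ln(1+\gamma/\alpha)\ge\gamma\ln2$. ∎

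## 4 Discussion

Whether a lite benchmark can approach its ideal size $n/g$ depends on how this size compares with the number of alternatives. In the worst case, positional representation is asymptotically free when $m\ll n/g$. When $m\gg n/g$, it costs a factor of about $\ln(mg/n)$, until the selection becomes a constant fraction of the suite.

Our results have several limitations. The constants in Algorithm 2 are large, and we have not tried to optimize them or tested either algorithm on real suites. We do not determine the leading constant of $k^*$ when $m=\Theta(\alpha)$, or that of the overhead when $m=o(\alpha)$. Finally, both algorithms rely on the fact that adding metrics cannot violate positional representation. They do not apply to the two-sided notion of positional proportionality of Procaccia et al., for which a similarly complete picture would be interesting.

## A Proof of Theorem 2.4

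**Lemma A.1.** *For any groups $G_1,\dots,G_{m-1}\subseteq N$, there is a profile on alternatives $a_0,\dots,a_{m-1}$ with $G_{a_r,r}=G_r$ for all $r\in[m-1]$.*

*Proof.* Each metric $i$ starts with the ranking $(a_0,a_1,\dots,a_{m-1})$. For $r=1,\dots,m-1$ in turn, it swaps the entries in positions $r$ and $r+1$ if $i\in G_r$. Just before step $r$, alternative $a_r$ is in position $r+1$. Later steps involve only positions greater than $r$. Hence $a_r$ ends in the top $r$ exactly when $i\in G_r$. ∎

**Lemma A.2.** *Let $B$ and $t$ be integers with $1\le B\le\alpha/2$ and $2\le t\le g$. There is a collection of at most $B\binom{4t}{t}+1$ groups such that every $K$ representing all of them has $|K|\ge\lfloor\alpha\rfloor+B(t-1)$.*

*Proof.* Take $B$ disjoint blocks of $2g$ metrics, and let $R$ be the set of remaining metrics. Split each block into $4t$ parts, possibly empty, each of size at most $\lceil g/(2t)\rceil\le g/t$. For every block and every choice of $t$ of its parts, form a group by deleting those parts from the block. Each such group has at least $g$ members. Let $R$ be one more group.

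If $K$ has at most $t$ metrics in some block, then it misses one of the groups of that block. So $K$ has at least $t+1$ metrics in each block. It also has at least $\lfloor|R|/g\rfloor=\lfloor\alpha\rfloor-2B$ metrics in $R$. Adding these counts proves the lemma. ∎

*Proof of Theorem 2.4.* Let $\lambda=\min\{g,\ln(1+m/\alpha)\}$. By the two lemmas, it suffices to find admissible $B$ and $t$ with $B\binom{4t}t+1\le m-1$ and $B(t-1)\ge\alpha\lambda/360$.

If $\lambda<6$, take $t=2$ and $B=\lfloor\min\{\alpha/2,m/30\}\rfloor\ge1$. Then $28B+1\le m-1$, because $m\ge30$. Since $\alpha\lambda\le\min\{6\alpha,m\}$,
$$B\ge\min\{\alpha,m\}/60\ge\alpha\lambda/360.$$

If $\lambda\ge6$, take $t=\lfloor\lambda/3\rfloor$ and $B=\lfloor\alpha/2\rfloor$. Here $m\ge400\alpha$ and $\binom{4t}t\le16^t\le e^\lambda\le1+m/\alpha$. Therefore
$$B\binom{4t}t+1\le\frac{\alpha+m}2+1\le m-1,\qquad B(t-1)\ge\frac\alpha4\cdot\frac\lambda{12}.\qquad∎$$

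## B Proof of Theorem 2.5

For a fixed selection $K$, write $\chi(S)=|K\cap S|-|S|/g$. This function is additive on disjoint sets. If $K$ represents $S$, then $\chi(S)>-1$.

**The tree.** Consider the ternary tree whose nodes are the strings over $\{0,1,2\}$ of length at most $d$. Let $g_0=\lfloor g/2\rfloor$. Place $g_0$ metrics at each leaf with an even number of 2s, and $g-g_0$ metrics at every other leaf. The tree uses at most $3^dg$ metrics.

Let $N_v$ be the set of metrics at the leaves under node $v$. By induction from the leaves, $|N_v|$ is congruent modulo $g$ to $g_0$ if $v$ has an even number of 2s, and to $-g_0$ otherwise. Indeed, two children of $v$ have its parity, and the third has the opposite parity. Since $1/3\le g_0/g\le1/2$, we get, for every $K$,
$$|\chi(N_v)|\ge1/3\quad\text{for every node }v.\tag{2}$$

For $j\in\{0,1,2\}$, let *order $j$* be the lexicographic order of the leaves in which the digits are ranked $j,j+1,j+2$ modulo 3. A *$j$-prefix of $v$* is the set of metrics at an initial segment, possibly empty, of the leaves under $v$ in order $j$. Put $\psi(u)=\max\{u,2u\}$. The next lemma is a real-valued version of the induction of Newman and Nikolov (2011).

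**Lemma B.1.** *Every node $v$ of height $h$ has $j$-prefixes $Q_j$, for $j=0,1,2$, such that*
$$\chi(Q_0)+\chi(Q_1)+\chi(Q_2)\le\psi(\chi(N_v))-h/3.$$

*Proof.* Let $u=\chi(N_v)$. If $h=0$, take $Q_0=N_v$ and $Q_1=Q_2=\emptyset$. The sum is $u\le\psi(u)$.

Let $h\ge1$, and let $u_0,u_1,u_2$ be the values of $\chi$ at the children of $v$, with indices modulo 3. Their sum is $u$. Consider a child $c$. In order $c$, no sibling precedes it. In order $c-1$, only child $c-1$ precedes it. In order $c+1$, both siblings precede it. Apply the induction hypothesis to child $c$, and extend each of its three prefixes by the preceding siblings. This gives prefixes of $v$ whose values sum to at most
$$E_c-(h-1)/3,\qquad\text{where }E_c=2u_{c-1}+u_{c+1}+\psi(u_c).$$

By (2), two of $u_0,u_1,u_2$ are at least $1/3$, or two are at most $-1/3$. In the first case, choose $c$ with $u_c,u_{c+1}\ge1/3$. Then $E_c=2u-u_{c+1}\le\psi(u)-1/3$. In the second case, choose $c$ with $u_c,u_{c-1}\le-1/3$. Then $E_c=u+u_{c-1}\le\psi(u)-1/3$. ∎

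Suppose that $d\ge9$ and that $K$ represents every $j$-prefix of the root, for all three $j$. The lemma gives $\psi(\chi(N_{\rm root}))>d/3-3\ge0$, and so
$$\chi(N_{\rm root})>(d-9)/6.\tag{3}$$

*Proof of Theorem 2.5.* Let $\rho=\min\{m,\alpha/m\}$. Since $m\le\alpha$, Theorem 2.4 gives an overhead of at least $m\ln2/360$. This proves the theorem if $\rho<3^{26}$. Assume that $\rho\ge3^{26}$, and set
$$B=\lfloor m/7\rfloor,\qquad d=\lfloor\log_3(\rho/7)\rfloor,\qquad T=3^d.$$
Take $B$ copies of the tree on disjoint sets of metrics. They fit because $BTg\le m\rho g\le n$. Let $R$ be the set of remaining metrics.

We use alternatives $a_{b,j}$ for $b\in[B]$ and $j\in\{0,1,2\}$, one alternative $a_*$, and $3T$ fillers. There are enough alternatives because $3B+1+3T\le6m/7+1\le m$. The rankings are defined as follows.

- A metric in copy $b$ whose leaf is the $t$-th in order $j$ puts $a_{b,j}$ in position $3t-j$. The three positions so assigned are distinct modulo 3.
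- A metric in $R$ puts $a_*$ first.
- Every metric fills the rest of its top $3T$ positions with fillers, and completes its ranking arbitrarily.

For $t\in[T]$, the metrics that rank $a_{b,j}$ in the top $3t$ are exactly those at the first $t$ leaves of copy $b$ in order $j$. The metrics that rank $a_*$ first are exactly those in $R$. If $K$ satisfies positional representation, then (3) holds in every copy and $\chi(R)>-1$. Hence
$$|K|-\alpha=\chi(N)>B(d-9)/6-1.$$
Finally, $B\ge m/14$ and $d-9\ge\log_3\rho-12\ge\frac12\log_3\rho$. As $m\ge3^{26}$, the right side is at least $m\log_3\rho/200$. ∎

## C Proof of Proposition 2.6

We use the standard hyperplane example for set cover. Let $q=2^k$ with $k\ge2$, and take $N=[q]\times\mathbb F_2^k$, $g=q/2$ and $m=4q$. Then $\alpha=2q$. Let $\phi_1,\dots,\phi_{q-1}$ be the nonzero linear functionals on $\mathbb F_2^k$, with values read as the integers 0 and 1. Metric $(b,v)$ puts alternative $a_j$ in position $2(b+j)+\phi_j(v)$. These positions are distinct and less than $m$. Complete each ranking arbitrarily.

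Every position taken by $a_j$ is shared by exactly $g$ metrics. So, however ties are broken, the colors include $\{b\}\times H$ for every $b$ and every affine hyperplane $H$. Any set of at most $k$ points of $\mathbb F_2^k$ lies in an affine hyperplane and misses the complementary one. A set meeting all colors therefore has size at least $q(k+1)=\frac\alpha2\log_2(m/2)$. ∎

## D Proof of Theorem 2.7

**Correctness.** Fix $a$ and $\ell\le\lfloor\alpha\rfloor$. Either $P_a(\ell g)$ contains all $D_a(S)$ metrics added for $a$, or it is contained in $K$. In both cases it has at least $\ell$ members of $K$. A prefix of length $t$ contains $P_a(\lfloor t/g\rfloor g)$, so $K$ represents every prefix. Also $|K|\le W(S)$.

**Size.** Let
$$z=\frac{\alpha}{\alpha+m},\qquad p=\frac{1-z^{1/g}}{1-z}\in(0,1].$$
Let $S'$ contain each metric independently with probability $p$. Fix $a$, and put $X_\ell=\ell-|S'\cap P_a(\ell g)|$. The increments of this walk are independent, and
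$$\mathbb E\big[z^{-(X_\ell-X_{\ell-1})}\big]=z^{-1}(1-p+pz)^g=1.$$
Thus $z^{-X_\ell}$ is a nonnegative martingale with mean 1. As in the classical ruin problem, Doob's maximal inequality gives $\Pr[D_a(S')\ge t]\le z^t$ for every integer $t\ge1$. Hence $\mathbb E[D_a(S')]\le z/(1-z)=\alpha/m$, and
$$\mathbb E[W(S')]\le pn+\alpha.$$

The law of $S'$ is a mixture of the uniform distributions on $k$-subsets. For some $k$, the average cost of a $k$-subset is therefore at most $pn+\alpha$, and so $W(S)\le pn+\alpha$. This is the first inequality of the theorem. The second follows from $1-z^{1/g}\le\frac1g\ln(1+m/\alpha)$ and $\frac\alpha m\ln(1+m/\alpha)\le1$.

**Running time.** For each $k$, decide the membership of the metrics one at a time. At each step, make a feasible choice that does not increase the conditional expectation of $W$. To compute the conditional law of $D_a$, scan $\pi_a$ and count the choices consistent with the decisions so far. The state of this dynamic program is the number of selected metrics and the largest deficit seen. At the end, keep the states with exactly $k$ selected metrics. There are $O(n^2)$ states at each step, and all counts are at most $2^n$. The computation is therefore exact and takes polynomial time. ∎

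## E Proof of Lemma 2.8

We use the following result, stated for indicator vectors and rescaled from $[-1,1]$ to $[0,1]$.

**Theorem E.1** (Lovett and Meka, 2015; Theorem 4 of the arXiv version). *Let $y\in[0,1]^V$ and $0<\delta<0.1$. Let $I_1,\dots,I_M\subseteq V$ have thresholds $c_1,\dots,c_M\ge0$ with $\sum_\ell e^{-c_\ell^2/16}\le|V|/16$. There is a randomized algorithm, running in time polynomial in $M$, $|V|$ and $1/\delta$, that with probability at least $0.1$ finds $y'\in[0,1]^V$ such that*

1. *$|y'(I_\ell)-y(I_\ell)|\le\frac12c_\ell\sqrt{|I_\ell|}$ for all $\ell$;*
2. *at least half of the coordinates of $y'$ are within $\delta/2$ of $\{0,1\}$.*

Both conclusions can be checked, so we repeat this algorithm until it succeeds. Lemma 2.8 is immediate if Algorithm 2 stops in Step 1. Assume from now on that $L>1$.

**Implementing Step 4.** Suppose that $s'=|F'|>s/2$. For each $a$ separately, identify $F'$ with $[s']$ in the order $\pi_a$. A *dyadic interval* of length $2^h$ is a set $\{(i-1)2^h+1,\dots,i2^h\}$ with $i\ge1$. For all integers $0\le j\le\lceil\log_2s\rceil$ and $0\le u\le2j$, list every dyadic interval of length $2^{2j-u}$ that is contained in $[1,\min\{s',2^jL\}]$. Give it the threshold $5\sqrt u$. An interval may be listed more than once.

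For given $a$, $j$ and $u$, at most $2^{u-j}L$ intervals are listed. Since $e^{-25u/16}\le4^{-u}$, the sum in Theorem E.1 is at most
$$m\sum_{j\ge0}\sum_{u\ge0}2^{u-j}L\cdot4^{-u}=4mL=\frac s{32}\le\frac{s'}{16}.$$
Apply the theorem with $V=F'$ and $\delta=1/(20s')$ to obtain $y'$. Form $x'$ by rounding to the nearest integer every coordinate of $y'$ within $\delta/2$ of $\{0,1\}$, and keeping $y$ outside $F'$. This rounding changes any subset sum by at most 1.

To check (1), let $P$ be a prefix of $\pi_a$ and let $t=|P\cap F'|$. If $t=0$, then $x'(P)=y(P)$. Otherwise let $j\ge0$ be least with $t\le2^jL$, so that $2^j\le\max\{1,2t/L\}$. The set $[t]$ is a disjoint union of dyadic intervals of length $4^j$ and at most one dyadic interval of each smaller length. All of them are listed at scale $j$, and those of length $4^j$ have threshold zero. Using $\sum_{u\ge1}u2^{-u/2}<8.25$, we obtain
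$$|x'(P)-y(P)|\le1+\frac52\sum_{u\ge1}\sqrt u\,2^{j-u/2}\le22\cdot2^j\le50(1+t/L).$$
So Step 4 can be carried out in expected polynomial time. In both of its branches, (1) holds and at most $s/2$ coordinates remain fractional.

**Domination.** Let $P$ be a prefix of $\pi_a$ restricted to $F$, and let $t=|P\cap F'|$. Note that $y\ge x$ coordinatewise. If $t=0$, then $x'(P)=y(P)\ge x(P)$.

Suppose $t\ge1$. The prefix $H_a$ is disjoint from $F'$, so $H_a\subsetneq P$. In particular $H_a\ne F$, so Step 3 raises the sum over $H_a$ by at least 50. It also raises each of the $t$ coordinates in $P\cap F'$ by exactly $50/L$. Thus
$$y(P)\ge x(P)+50(1+t/L),$$
and (1) gives $x'(P)\ge x(P)$.

**Cost.** Raising one set $H_a$ to 1 costs at most 51. The other increases in Step 3 cost at most $50s/L=6400m$ in total. By (1) with $P=F$, Step 4 costs at most $50(1+128m)\le6450m$. The sum is at most $(51+6400+6450)m\le13000\,m$. ∎

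## F Proof of Theorem 2.9

**Lemma F.1.** *There is an absolute constant $C$ with the following property. Given $x\in\mathbb R_{\ge0}^N$ with $s$ nonintegral coordinates, one can round each coordinate to its floor or ceiling, in expected polynomial time, so that the result $x'$ dominates $x$ and*
$$x'(N)\le x(N)+Cm\ln(2+s/m).$$

*Proof.* Apply Lemma 2.8 repeatedly to the vector of fractional parts. After $\lceil\log_2(2+s/m)\rceil$ steps, at most $m$ fractional coordinates remain. Round these up. Domination is transitive, and the total cost is at most $13000\,m\lceil\log_2(2+s/m)\rceil+m$. ∎

*Proof of Theorem 2.9.* We compute two selections and return the smaller.

**First selection.** Consider the polytope
$$\{x\in[0,1]^N:\ x(G_{ar})=|G_{ar}|/g\text{ for all }a,r\}.$$
It contains the constant vector $1/g$. Find a vertex $x$. There are at most $m^2$ equations, so $x$ has at most $m^2$ fractional coordinates. Also $x(N)=\alpha$. Lemma F.1 rounds $x$ to the indicator vector of a set of size at most
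$$\alpha+Cm\ln(2+m).\tag{4}$$
Each $G_{ar}$ is a prefix, so domination implies positional representation.

**Second selection.** Let $q=\lceil\log_2n\rceil$, and let $x^{(q)}$ be the constant vector with entries $2^{-q}\lceil2^q/g\rceil\in[1/g,1]$. Then $x^{(q)}(N)\le\alpha+1$. For $h=q,\dots,1$, apply Lemma F.1 to $2^{h-1}x^{(h)}$, and divide the result by $2^{h-1}$ to obtain $x^{(h-1)}$.

By induction, $x^{(h)}$ lies in $[0,1]^N$ and its entries are multiples of $2^{-h}$. Each vector dominates the one before it. So $x^{(0)}$ is the indicator vector of a set that satisfies positional representation. Let $k$ be the size of this set.

Since $N$ is a prefix, domination gives $x^{(h)}(N)\le k$ for all $h$. Thus $x^{(h)}$ has at most $2^hk$ nonzero entries, and
$$x^{(h-1)}(N)-x^{(h)}(N)\le2^{1-h}Cm\ln(2+2^hk/m)\le2^{1-h}(h+1)\,Cm\ln(2+k/m).$$
As $\sum_{h\ge1}2^{1-h}(h+1)=6$, summing over $h$ gives
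$$k\le\alpha+1+6Cm\ln(2+k/m).\tag{5}$$

There is an absolute constant $C'$ with $6C\ln(2+u)\le u/2+C'$ for all $u\ge0$. Hence (5) implies $k\le2\alpha+2+2C'm$. Substituting this into the logarithm in (5) yields
$$k\le\alpha+O\big(m\ln(2+\alpha/m)\big).\tag{6}$$

The smaller of (4) and (6) gives the theorem, because $\ln(2+\rho)\le2\ln(1+\rho)$ for $\rho=\min\{m,\alpha/m\}\ge1$. ∎

## G Proof of Theorem 2.3

Let $\kappa=\ln(m/\alpha)\to\infty$ and $U=n(1-e^{-\kappa/g})$. We must show that $k^*=(1+o(1))U$. We use the fact that $(1-e^{-u})/u$ is decreasing for $u>0$. All error terms below are bounded in terms of $\alpha$ and $\kappa$ alone.

**Upper bound.** If $g\le\sqrt\kappa$, then $U=(1-o(1))n$, and the bound $k^*\le n$ suffices. If $g>\sqrt\kappa$, then
$$U/\alpha=g(1-e^{-\kappa/g})\ge(1-1/e)\min\{g,\kappa\}\to\infty.$$
Let $\kappa'=\ln(1+m/\alpha)$, so that $\kappa\le\kappa'=(1+o(1))\kappa$. Theorem 2.7 gives
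$$k^*\le\alpha+(1+\alpha/m)\frac{\kappa'}{\kappa}\,U=(1+o(1))U.$$

**Lower bound.** We use random groups, after merging metrics into clusters so that the union bound does not deteriorate for large $g$. Set
$$w=\lceil g/\kappa^2\rceil,\qquad n'=\lfloor n/w\rfloor,\qquad g'=\lceil g/w\rceil,\qquad\mu=\kappa-\ln(2\kappa^2).$$
Then $n'\le\alpha\kappa^2$ and $\mu=(1-o(1))\kappa$. If $g\le\kappa^2$, then $(n',g')=(n,g)$. Otherwise $g/w\ge\kappa^2/2$. In both cases $n'/g'=(1+o(1))\alpha$. We may therefore assume that $n'>g'$ and $0<\mu<\kappa$.

Form $n'$ disjoint clusters of $w$ metrics each, and let
$$k=\big\lfloor(n'-g')(1-e^{-\mu/g'})\big\rfloor.$$
Choose $m-1$ sets of $g'$ clusters, independently and uniformly at random. One such set avoids a fixed set of $k$ clusters with probability
$$\prod_{j=0}^{g'-1}\Big(1-\frac k{n'-j}\Big)\ge\Big(1-\frac k{n'-g'}\Big)^{g'}\ge e^{-\mu}=\frac{2\alpha\kappa^2}m.$$
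The probability that some set of $k$ clusters meets all the chosen sets is therefore at most
$$2^{n'}\exp\Big(-(m-1)\frac{2\alpha\kappa^2}m\Big)\le2^{n'}e^{-n'}<1.$$

Fix a choice for which this does not happen. Each chosen set gives a group of $g'w\ge g$ metrics, and every selection of at most $k$ metrics misses one of these groups. By Lemma A.1,
$$k^*\ge k+1>(n'-g')(1-e^{-\mu/g'}).$$
If $g\le\kappa^2$, the right side is at least $(1-1/\alpha)(\mu/\kappa)U=(1-o(1))U$. If $g>\kappa^2$, then $\mu/g'\le2/\kappa\to0$, so the right side is
$$(1-o(1))(n'/g'-1)\,\mu=(1-o(1))\,\alpha\kappa\ge(1-o(1))U.\qquad∎$$
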